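# The Volume of the Class of More Capable Cognitive Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the class of *cognitive-more-capable* discrete memoryless cognitive interference channels is, when the output alphabets have equal size and the two marginal transition matrices are drawn independently and uniformly. With $k$ input pairs its volume is $k^{-\Theta(k)}$, uniformly in the size of the output alphabets. We also find the exact exponent of the volume of the *better-cognitive-decoding* class, as the primary input alphabet grows and the other alphabets stay fixed. In that limit, this earlier class is a superexponentially small part of the cognitive-more-capable class.

## I. Introduction

In the cognitive interference channel [2], two transmitters serve two receivers, and one transmitter knows both messages. Explicit capacity regions for the discrete memoryless version (DM-CIC) have been found one class of channels at a time. These classes include weak interference [3], strong interference [4], better cognitive decoding [5], and cognitive-less-noisy channels [6]. The first and third coincide [7].

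Vaezi [1] showed that superposition coding is optimal whenever the cognitive receiver is more capable than the primary one, in the sense of [8], [9]. This class contains all of the above, and [1] draws the classes as nested ellipses. Inclusion, however, does not tell us whether the outer ellipse adds a thin rim or almost everything. In this paper we ask for the sizes of the ellipses. What fraction of all channels is cognitive-more-capable, and what fraction of those lies in the earlier classes?

Let the primary and cognitive inputs have $a$ and $b\ge2$ letters, let $k=ab$, and let each output have $m\ge 2$ letters. Our first result is that the cognitive-more-capable class has volume between $k^{-Ck}$ and $k^{-ck}$ for all such alphabets, with absolute constants $c,C>0$. For fixed $b$ and $m$, its volume is $a^{-(b+o(1))a}$ as $a\to\infty$.

Our second result is that, for fixed $2\le b\le m$, the better-cognitive-decoding class has volume $a^{-(\gamma+o(1))a}$, where

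$$
\gamma=\gamma(b,m)=\min_{\substack{j\in\{0,\dots,b-1\}\\ 2j<m-1}}\ \frac{b(m-1)+(b-1-j)(m-1-j)}{m-1-2j}. \tag{1}
$$

We always have $b<\gamma\le 2b-1$. For $b>m$ the volume is zero.

We are not aware of published estimates of these volumes, even for broadcast channels ($a=1$). Criteria for comparing a given pair of channels are developed in [10], and the capacity of a single random channel is found in [11]. The closest work concerns the probability that two random probability vectors are comparable under majorization [12], [13]. Here we compare matrices, and the exponents come from the interaction between their rows.

Section II gives the definitions and two lemmas. Section III contains the bounds and the main theorem. Section IV compares the classes, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Definitions

### A. Classes of the DM-CIC

The capacity region depends only on the two marginal channels. We write them as $k\times m$ stochastic matrices, $P$ for the primary output $Y_1$ and $Q$ for the cognitive output $Y_2$. Their rows $P_x,Q_x$ are indexed by $x=(x_1,x_2)$. The $b$ rows with $x_1=i$ form the *block* $(P^i,Q^i)$.

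Throughout, $d=m-1$ and $n=b-1$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The mutual information of a channel $W$ at input $p$ is $I(p,W)$.

**Definition 1** ([1, Table I]). The DM-CIC belongs to each class below if the stated condition holds for all $p(u,x_1,x_2)$.

- *Cognitive-more-capable:* $I(X_1,X_2;Y_1)\le I(X_1,X_2;Y_2)$.
- *Better-cognitive-decoding:* $I(U,X_1;Y_1)\le I(U,X_1;Y_2)$.
- *Cognitive-less-noisy:* $I(U;Y_1)\le I(U;Y_2)$.
- *Strong interference:* the first condition, together with $I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1)$.

**Definition 2.** Let $\lambda$ be the uniform probability measure on the simplex of distributions on $m$ letters. The *volume* of a class is its probability when the $2k$ rows of $P$ and $Q$ are independent with law $\lambda$. The volumes of the first two classes are denoted $V_{\rm mc}$ and $V_{\rm bcd}$.

Positive constants $c,C$ may change from line to line. They are absolute, except in arguments about $V_{\rm bcd}$, where they may depend on $b$ and $m$.

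### B. Random channels

Let $g$ be a positive $k\times m$ matrix with columns $g_{\cdot y}$ and row means $\bar g_x$. Let $W$ be $g$ with its rows normalized. If the entries of $g$ are independent standard exponentials, the rows of $W$ are independent with law $\lambda$. For $u\in\mathbb R_+^k$ put

$$
\phi(z)=z\log z,\qquad J_p(u)=\sum_xp_x\phi(u_x)-\phi(p\cdot u),\qquad \hat J_p=\frac1m\sum_yJ_p(g_{\cdot y}).
$$

Extend $I(\cdot,W)$ to the positive orthant by homogeneity of degree one. The extension is concave and nonnegative, hence nondecreasing. Direct substitution gives $\hat J_p=I((p_x\bar g_x)_x,W)+J_p(\bar g)$. Therefore

$$
|\hat J_p-I(p,W)|\le I(p,W)\max_x|\bar g_x-1|+J_p(\bar g). \tag{2}
$$

### C. Metric conditions

Let $h(w,w')=\|\sqrt w-\sqrt{w'}\|$. Let $\mathrm{JS}(w,w')$ be the mutual information of the channel with rows $w,w'$ at the uniform input. Let $o$ be the uniform distribution on $m$ letters, and let

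$$
K=\Big\{z\in\mathbb R^m:\ \sum_yz_y=0,\ \max_y|z_y|\le \tfrac1{2m}\Big\}.
$$

Below, $s$ and $s'$ are distributions on $b$ letters.

**Lemma 1.**

(i) A cognitive-more-capable channel satisfies $h(P_x,P_{x'})\le2h(Q_x,Q_{x'})$ for all $x,x'$. A better-cognitive-decoding channel satisfies $h(sP^i,s'P^{i'})\le 2h(sQ^i,s'Q^{i'})$ for all $i,i',s,s'$.

(ii) Suppose all rows lie in $o+K$. If $\|P_x-P_{x'}\|\le\frac14\|Q_x-Q_{x'}\|$ for all $x,x'$, the channel is cognitive-more-capable. If $\|sP^i-s'P^{i'}\|\le\frac14\|sQ^i-s'Q^{i'}\|$ for all $i,i',s,s'$, it is better-cognitive-decoding.

*Proof.* Write $\mathrm{Var}_p(W)=\frac12\sum_{x,x'}p_xp_{x'}\|W_x-W_{x'}\|^2$. Relative entropy lies between $h^2$ and $\chi^2$. Hence $I(p,W)\ge \mathrm{Var}_p(\sqrt W)$ and $h^2/4\le \mathrm{JS}\le h^2$. Taking a uniform two-point input, or a uniform binary $U$, gives (i).

Under the first hypothesis of (ii),

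$$
I(p,P)\le 2m\,\mathrm{Var}_p(P)\le \tfrac m8\mathrm{Var}_p(Q)\le \mathrm{Var}_p(\sqrt Q)\le I(p,Q).
$$

For the second claim, apply this to the channels with input $(U,X_1)$, whose rows are mixtures within blocks. ∎

**Lemma 2.** Every $h$-ball of radius $r$, and every Euclidean ball of radius $r/\sqrt m$, has $\lambda$-measure at most $(Cr)^d$. Moreover, $\lambda(o+K)\ge c^d$.

*Proof.* The first $d$ coordinates have density $d!$. Their square roots $t_y$ have density $d!\,2^d\prod t_y\le d!\,2^dd^{-d/2}$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(Cr/\sqrt d)^d$. This proves the first statement.

The coordinate sum of a uniform point of $[-\frac1{2m},\frac1{2m}]^d$ is symmetric and unimodal. It therefore lies in $[-\frac1{2m},\frac1{2m}]$ with probability at least $1/d$. Thus $\lambda(o+K)\ge d!/(d\,m^d)\ge c^d$. ∎

## III. Main Results

We first bound the two volumes from above. We then construct sets of channels that match these bounds.

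### A. Upper Bounds

**Theorem 1.** For all $k,m\ge2$,

$$
V_{\rm mc}\le e^{Cmk}k^{-k}, \tag{3a}
$$

$$
V_{\rm mc}\le k^{-ck}. \tag{3b}
$$

*Proof.* Fix $Q$ and order its rows so that each is as far as possible, in $h$, from the set of earlier rows. Let $r_i$ be this distance for the $i$th row. The square roots of the first $i$ rows are $r_i$-separated points of the unit sphere in $\mathbb R^{d+1}$. Packing gives $r_i^d\le C^d/i$.

By Lemma 1, the $i$th row of $P$ must lie within $h$-distance $2r_i$ of a specified earlier row of $P$. By Lemma 2 this has conditional probability at most $C^d/i$. Hence $V_{\rm mc}\le C^{dk}/k!$, which gives (3a).

The proof of (3b) is in Section VI-A. ∎

**Theorem 2.** If $b>m$, then $V_{\rm bcd}=0$. For fixed $2\le b\le m$, we have $V_{\rm bcd}\le a^{-(\gamma-o(1))a}$ as $a\to\infty$.

*Proof.* If $b>m$, there is $v\ne0$ with $vQ^1=0$. Its entries sum to zero, so $v$ is a multiple of some $s-s'$. Almost surely $vP^1\ne0$, which violates Lemma 1(i).

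The second statement is proved in Section VI-B. ∎

### B. Lower Bounds

**Theorem 3.** For all $k,m\ge2$,

$$
V_{\rm mc}\ge e^{-Cmk}k^{-k}, \tag{4a}
$$

$$
V_{\rm mc}\ge k^{-Ck}. \tag{4b}
$$

For fixed $2\le b\le m$ and all large $a$,

$$
V_{\rm bcd}\ge c^a a^{-\gamma a}. \tag{4c}
$$

*Proof.* For (4a), put $r=c_0k^{-1/d}$ with $c_0$ small. By Lemma 2, $k$ balls of radius $r/\sqrt m$ cover at most half of $o+K$. So, with probability at least $c^{dk}$, the rows of $Q$ lie in $o+K$ and are $r/\sqrt m$ apart. Now require

$$
P_x\in o+\tfrac18(Q_x-o)+\tfrac r8K\quad\text{for every }x.
$$

Each requirement has probability at least $c^d/k$. Since $K$ has diameter at most $1/\sqrt m$, Lemma 1(ii) applies. This proves (4a).

The proof of (4b) is in Section VI-C.

For (4c) we trade the entropy of a shape against the volume it excludes, as in Onsager's treatment of hard rods [14]. Let $j$ attain the minimum in (1), and put $\rho=c_0a^{-1/(d-2j)}$. Fix $j+1$ affinely independent points in the relative interior of $o+K$. Build each $Q^i$ as follows.

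- Its first $j+1$ rows lie in small fixed balls around these points. Call their convex hull the *core*.
- Each of the other $n-j$ rows is a point of the core plus $\rho$ times a vector normal to the core. These normal vectors have length at most 1 and form a matrix with least singular value at least $1/2$.

The normal space has dimension $d-j\ge n-j$. So, given the core, the second requirement has probability at least $c\rho^{(n-j)(d-j)}$. Splitting $vQ^i$ into its normal and tangential parts gives

$$
\|vQ^i\|\ge c\rho\|v\|\qquad\text{whenever }\textstyle\sum_xv_x=0. \tag{5}
$$

A new core comes within $3\rho$ of a given core with probability at most $C\rho^{d-2j}$. Indeed, once its edge vectors are fixed, its position must lie within $3\rho$ of a bounded part of an affine space of dimension at most $2j$. For small $c_0$, all earlier cores together thus exclude at most half of the choices of a new core. Hence, with probability at least $(c\rho^{(n-j)(d-j)})^a$, all the $Q^i$ have the above form and the convex hulls of their rows are $\rho$ apart.

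Finally, require each $P_x$ to lie within $c_1\rho$ of $o+(Q_x-o)/8$. This has probability at least $(c\rho^{d})^{ab}$. For small $c_1$ the second hypothesis of Lemma 1(ii) holds, by separation when $i\ne i'$ and by (5) when $i=i'$. Multiplying the two probabilities gives (4c). ∎

### C. The Volume of the Cognitive-More-Capable DM-CIC

Combining Theorems 1–3 gives the main result.

**Theorem 4.** There are absolute constants $c,C>0$ such that, for all $k,m\ge2$,

$$
c\,k\log k\le\log\frac1{V_{\rm mc}}\le C\,k\log k,\qquad \Big|\log\frac1{V_{\rm mc}}-k\log k\Big|\le Cmk .
$$

For fixed $2\le b\le m$, with $\gamma$ as in (1),

$$
\lim_{a\to\infty}\frac{\log(1/V_{\rm mc})}{a\log a}=b,\qquad \lim_{a\to\infty}\frac{\log(1/V_{\rm bcd})}{a\log a}=\gamma(b,m).
$$

## IV. Comparison and Classification

We first treat the two remaining classes.

With $X_1$ constant, the two strong interference conditions force an equality, as observed in [7]. In particular, $\mathrm{JS}(P_x,P_{x'})=\mathrm{JS}(Q_x,Q_{x'})$ for two inputs of one block. This event has probability zero, since JS is analytic and nonconstant in the interior.

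The cognitive-less-noisy class has volume zero when $k>m$, by the kernel argument of Theorem 2 applied to all $k$ rows. When $k\le m$ its volume is positive. Indeed, $Q$ then almost surely has full row rank, so its degraded versions form a set with nonempty interior.

**Table I.** Volumes for fixed $b,m\ge2$ as $a\to\infty$.

| DM-CIC class | Capacity result | Volume |
|---|---|---|
| strong interference | [4] | $0$ |
| cognitive-less-noisy | [6] | $0$ once $ab>m$ |
| weak interference, better-cognitive-decoding | [3], [5] | $a^{-(\gamma+o(1))a}$ if $b\le m$; $0$ if $b>m$ |
| cognitive-more-capable | [1] | $a^{-(b+o(1))a}$ |

Every fraction in (1) exceeds $b$, which gives the following.

**Corollary 1.** Fix $2\le b\le m$ and let $a\to\infty$. A uniformly chosen cognitive-more-capable channel lies in one of the other classes of Table I with probability $a^{-(\gamma-b+o(1))a}\to0$. If $b>m$, this probability is zero for every $a$.

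*Remark 1.* The minimizer in (1) is the dimension of the cores in the proof of (4c), and it changes with $m$. We have $\gamma=2b-1$ exactly when $m\le3b+1$, and $\gamma\to b$ as $m\to\infty$. For example,

$$
\gamma(2,m)=\begin{cases}3,&m\le7,\\[2pt] \frac{2(m-1)}{m-3},&m\ge8,\end{cases}
\qquad
\gamma(3,m)=\begin{cases}5,&m\le10,\\ 39/8,&m=11,\\[2pt] \frac{3(m-1)}{m-5},&m\ge12.\end{cases}
$$

*Remark 2.* Table I is unchanged if the pairs $(P_x,Q_x)$ are i.i.d. with any fixed bounded density that is bounded away from zero on $(o+K)^2$. The bounds (3a), (4a), (4c) and Theorem 2 then change only by factors $e^{O(a)}$. This covers a uniform choice of the joint law $p(y_1,y_2|x_1,x_2)$.

*Remark 3.* By symmetry, the primary-more-capable class of [1] also has volume $V_{\rm mc}$. With $a=1$, the first part of Theorem 4 applies to the more capable broadcast channels of [9].

*Remark 4.* It is stated in [1, Sec. IV] that cognitive-less-noisy channels have strong interference. This inclusion fails: for $k\le m$, the former class has positive volume and the latter has none. The capacity theorem of [1] does not use it.

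## V. Conclusions

For output alphabets of equal size, the volume of the cognitive-more-capable class is $k^{-\Theta(k)}$, whatever that size is. When the primary input alphabet grows and the others are fixed, almost all of this class lies outside the earlier ones, and (1) gives the exact exponent of the gap. We have not determined the leading constant of $\log(1/V_{\rm mc})$ when $m$ is of order $\log k$ or larger, nor the behavior of $V_{\rm bcd}$ when $m$ grows.

## VI. Appendix

### A. Proof of (3b)

We use concentration on products of spheres [15]. If $F$ is a $\Lambda$-Lipschitz function of any number of independent uniform unit vectors in $\mathbb C^m$, then

$$
\Pr(|F-EF|\ge u)\le2e^{-cmu^2/\Lambda^2}. \tag{6}
$$

First suppose that $k=2N$, that $N$ exceeds a large absolute constant, and that $m\ge\log N$. Maximizing over permutations $\sigma$ of $\{1,\dots,N\}$, define

$$
F=\max_\sigma\sum_{x=1}^N\big[\mathrm{JS}(P_x,P_{N+\sigma(x)})-\mathrm{JS}(Q_x,Q_{N+\sigma(x)})\big].
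$$

A cognitive-more-capable channel has $F\le0$.

*Lipschitz constant.* A row with law $\lambda$ can be written $w_y=|\omega_y|^2$, where $\omega$ is a uniform unit vector in $\mathbb C^m$. We have $\mathrm{JS}(w,w')=\sum_yJ(w_y,w'_y)$ with $J=J_{(1/2,1/2)}$. The gradient of this sum in $\omega_y$ has length

$$
\sqrt{w_y}\,\Big|\log\frac{2w_y}{w_y+w_y'}\Big|\le C\sqrt{w_y+w'_y}.
$$

So JS is $C$-Lipschitz in $(\omega,\omega')$, and $F$ is $C\sqrt N$-Lipschitz.

*Mean.* Put $D_{xx'}=E\,\mathrm{JS}(Q_1,Q_2)-\mathrm{JS}(Q_x,Q_{N+x'})$. Choose $\sigma$ from $Q$ alone and apply Birkhoff's theorem. This gives $EF\ge E\langle M,D\rangle$ for every random doubly stochastic matrix $M$.

Generate $Q$ from exponentials $g$. Let $\chi(u)=\operatorname{sign}(u-\log2)$, let $\delta^2=\log N/(2m)$, and set

$$
R_{xx'}=\frac1N\prod_y\big(1+\delta\chi(g_{xy})\chi(g_{N+x',y})\big).
$$

The product is the density of a coupling of two rows of $g$ that preserves the law of each row. Under both this coupling and independence, (2) gives $E|\mathrm{JS}-\hat J|\le C/\sqrt m$, because $J(u,v)\le|u-v|/2$.

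Since $\partial_u\partial_vJ=-1/(2(u+v))<0$, we have $E[J(u,v)\chi(u)\chi(v)]=-c<0$ for independent exponentials $u,v$. Therefore

$$
E\langle R,D\rangle\ge N(c\delta-C/\sqrt m).
$$

Each row sum and column sum of $R$ has mean 1 and variance at most $(1+\delta^2)^m/N\le N^{-1/2}$. Let $\Delta$ be the total absolute deviation of these $2N$ sums from 1. Then $E\Delta^2\le4N^{3/2}$.

Round $R$ as in [16]: scale down the rows whose sums exceed 1, do the same for the columns, and add the missing mass. The result is a doubly stochastic $M$ with $\sum|M_{xx'}-R_{xx'}|\le3\Delta$. By (6), $E\max D_{xx'}^2\le C\delta^2$. The Cauchy–Schwarz inequality now gives

$$
EF\ge N\delta\big(c-C/\sqrt{\log N}-CN^{-1/4}\big)\ge c'N\delta .
$$

Applying (6) to $F$ yields $V_{\rm mc}\le e^{-cN\log N}$.

*General $k$ and $m$.* Fix a small $c_1\in(0,1)$. If $m\le c_1\log k$, then (3a) implies (3b). If $m>c_1\log k$ and $k$ is large, put $N=\lfloor k^{c_1}/2\rfloor$. Apply the bound just proved to $\lfloor k/2N\rfloor$ disjoint groups of $2N$ inputs, which are independent. For bounded $k$, symmetry between $P$ and $Q$ gives $V_{\rm mc}\le1/2$. ∎

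### B. Proof of Theorem 2

For $0<\rho\le1$ and a matrix $L$ with singular values $\sigma_i$, define

$$
v_\rho(L)=\prod_i\min(1,\rho/\sigma_i).
$$

We use Wongkew's theorem [17]. Consider a real algebraic variety in $\mathbb R^D$ of codimension at least $\kappa$, and let $t\le R$. Inside any ball of radius $R$, its $t$-neighborhood has volume at most $Ct^\kappa R^{D-\kappa}$. The constant depends only on $D$ and the degrees of the defining polynomials.

**Lemma 3.** Let $\Pi$ be an orthogonal projection of rank $d-n$ in $\mathbb R^d$. For every $\epsilon>0$, uniformly in $\Pi$ and $\rho$,

$$
\int_{[-1,1]^{d\times n}}\big(v_\rho(L)\,v_\rho(\Pi L)\big)^\gamma\,dL\le C_\epsilon\,\rho^{(\gamma-b)d-\epsilon}.
$$

*Proof.* For $0\le r\le j\le n$ with $r\le d-n$, consider the variety

$$
X_{j,r}=\{L:\operatorname{rank}L\le j,\ \operatorname{rank}\Pi L\le r\}.
$$

For a member of $X_{j,r}$, the kernels of $L$ and $\Pi L$ contain nested subspaces of dimensions $n-j$ and $n-r$. Such flags have $r(n-r)+(j-r)(n-j)$ parameters. Given the flag, $L$ has $(d-n)r+nj$ parameters. So the codimension of $X_{j,r}$ is at least

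$$
\kappa(j,r)=nd-2nj-(d-n)r+j^2-jr+r^2 .
$$

We claim that

$$
\kappa(j,r)+bd\ge\gamma(d-j-r). \tag{7}
$$

If $d\le3n$, this follows from $\gamma\le2n+1$, from $j+r\le d$, and from

$$
\kappa+bd-(2n+1)(d-j-r)=j+r(3n+1-d)+j^2-jr+r^2\ge0 .
$$

If $d>3n$, put $G(u)=(n-u)(d-u)$. By (1), $G(i)+bd\ge\gamma(d-2i)$ for all integers $0\le i\le n$. With $u=(j+r)/2$ and $w=(j-r)/2$,

$$
\kappa=G(u)+w(d-3n)+3w^2.
$$

This proves (7) when $u$ is an integer. Otherwise $w\ge\frac12$, so $\kappa\ge G(u)+\frac14=\frac12[G(u-\frac12)+G(u+\frac12)]$, and (7) follows again.

Next suppose that $L$ and $\Pi L$ have exactly $j$ and $r$ singular values above $t$. There is a subspace $E_1$ of dimension $n-j$ on which $L$ has norm at most $t$. By counting dimensions, there is a subspace $E_2\perp E_1$ of dimension $j-r$ on which $\Pi L$ has norm at most $t$. The matrix $L-L\,\mathrm{proj}_{E_1}-\Pi L\,\mathrm{proj}_{E_2}$ lies in $X_{j,r}$. Thus $L$ is within $Ct$ of $X_{j,r}$.

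Fix $N$ and put $t_\ell=\rho^{\ell/N}$. Classify $L$ by its counts $(j_\ell,r_\ell)$ at $t_1,\dots,t_N$. By Wongkew's theorem, the part of a class inside a ball of radius $t_{\ell-1}$ is covered by $C\rho^{-(dn-\kappa(j_\ell,r_\ell))/N}$ balls of radius $t_\ell$. Iterating, the class has volume at most $C^N\rho^{\sum_\ell\kappa(j_\ell,r_\ell)/N}$. On the class,

$$
v_\rho(L)\,v_\rho(\Pi L)\le\rho^{(\sum_\ell(j_\ell+r_\ell)-2n)/N}.
$$

By (7), each class contributes at most $C^N\rho^{(\gamma-b)d-2n\gamma/N}$ to the integral. There are at most $C^N$ classes, so a large $N$ completes the proof. ∎

For the rest of this subsection, $\zeta=(P,Q)$ denotes a single block and $\mu$ its law. Two blocks *conflict* if $h(sP,s'P')>2h(sQ,s'Q')$ for some $s,s'$. By Lemma 1, no two blocks of a better-cognitive-decoding channel conflict.

**Lemma 4.** Fix $\epsilon>0$ and let $\pi>0$ be sufficiently small. Suppose two independent blocks drawn from $\mu(\cdot\,|S)$ conflict with probability at most $\pi$. Then $\mu(S)\le\pi^{\gamma-\epsilon}$.

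*Proof.* Suppose that $\mu(S)>\pi^{\gamma-\epsilon}$.

*Step 1: Euclidean coordinates.* Let $\tau_y$ be the largest entry in column $y$ of $Q$, rounded up to a power of 2. Discard the blocks with some $\tau_y\le\pi^\gamma$, which have measure $O(\pi^\gamma)$.

For each vector $\tau$, choose $y_0$ with $\tau_{y_0}\ge1/m$. Let $\tilde Q\in[0,1]^{b\times d}$ have entries $Q_{xy}/\sqrt{\tau_y}$ for $y\ne y_0$. Let the columns of the $d\times n$ matrix $L$ be the differences between the last $n$ rows of $\tilde Q$ and its first row.

Classify the blocks of $S$ by $\tau$ and by the numbers $\max(\sigma_i(L),\pi^2)$, each rounded to a power of 2. There are $(\log\frac1\pi)^{O(1)}$ classes. Replace $S$ by the class of largest measure. This changes $\mu(S)$ by a factor $\pi^{o(1)}$, and the conflict probability is now at most some $\pi'=\pi^{1-o(1)}$.

On $S$, the measure of $Q$ is at most a constant times Lebesgue measure in $\tilde Q$, because $\tau_y\le1$. Any two blocks of $S$ satisfy $v_\rho(L')\le Cv_\rho(L)$ for $\rho\ge\pi^2$.

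Let $T$ be the set of distributions $s$ with all entries at least $1/(2b)$. For $s\in T$ we have $(sQ)_y\ge\tau_y/(4b)$. Hence $h(sQ,s'Q')\le C\|s\tilde Q-s'\tilde Q'\|$ for $s,s'\in T$, where the difference in coordinate $y_0$ is controlled because it is minus the sum of the others. Nonconflicting blocks of $S$ therefore satisfy

$$
\|sP-s'P'\|\le C\|s\tilde Q-s'\tilde Q'\|,\qquad s,s'\in T. \tag{8}
$$

*Step 2: A coupling at each scale.* Fix $N>2bd/\epsilon$ and put $\rho_\ell=\pi^{2\ell/N}$ for $0\le\ell\le N$. At scale $\rho=\rho_\ell$, partition $[0,1]^d$ by a grid of cubes of side $\rho$.

Draw $\zeta$ from $\nu=\mu(\cdot\,|S)$ and, independently, $s$ uniformly from $T$. Let $Z$ be the cube containing $s\tilde Q$. Write $f(z)$ for the law of $Z$, and $f(z|\zeta)$ for its law given $\zeta$. Let $(\zeta',s')$ be a conditionally independent copy of $(\zeta,s)$ given $Z$, defined arbitrarily on cubes of probability zero. The conditional law of $(s,\zeta',s')$ given $\zeta$ depends only on $Q$.

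Call $\zeta$ *good at scale $\rho$* if, given $\zeta$, it conflicts with $\zeta'$ with probability at most $1/2$.

We ignore two sets of blocks:

- those that conflict with a set of $\nu$-measure above $4\pi'$;
- those for which $\Pr(f(Z)<\theta\rho^d\,|\,\zeta)>1/8$ at some scale.

There are at most $(2/\rho)^d$ cubes at scale $\rho$. So, for a small constant $\theta=\theta(N,d)$, Markov's inequality bounds the $\nu$-measure of each set by $1/4$.

Every remaining block is good at $\rho_0=1$, where there is only one cube. It is therefore either good at $\rho_N$, or good at some $\rho_{\ell-1}$ and not at $\rho_\ell$.

*Step 3: For fixed $Q$, the matrices $P$ for which $\zeta$ is good at $\rho$ have measure at most $C\rho^{bd}$.*

Given $Q$, take $b$ independent copies $(s_i,w_i)$ of $(s,s'P')$. If $\zeta$ is good, then (8) shows that, with probability at least $2^{-b}$,

$$
\|s_iP-w_i\|\le C\rho\quad\text{for all }i.
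$$

With probability at least $2^{-b-1}$, these inequalities hold together with $|\det(s_1,\dots,s_b)|\ge c$. For any outcome with such a determinant, the matrices $P$ satisfying the inequalities have measure at most $C\rho^{bd}$. Fubini's theorem proves the claim.

*Step 4: The matrices $Q$ of the remaining blocks that are not good at $\rho$ have measure at most $\pi^{\gamma-o(1)}\rho^{-bd}$.*

Choose an orthogonal projection $\Pi'$ of rank $d-n$, depending measurably on $L'$, with $\Pi'L'=0$. Put $H=v_\rho(L)\,v_\rho(\Pi'L)$.

An affine image of a uniform point of $T$, with linear part $A$, falls in a given ball of radius $C\rho$ with probability at most $Cv_\rho(A)$. Take independent uniform $s,s'\in T$ and consider the event $\|s\tilde Q-s'\tilde Q'\|\le\sqrt d\,\rho$. Applying $\Pi'$ gives a condition on $s$ alone. Given $s$, the event is a condition on $s'$. Thus

$$
\sum_zf(z|\zeta)f(z|\zeta')\le Cv_\rho(\Pi'L)\,v_\rho(L')\le CH.
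$$

Consequently, given $\zeta$, the law of $\zeta'$ restricted to the event $f(Z)\ge\theta\rho^d$ has density at most $CH/(\theta\rho^d)$ with respect to $\nu$.

For a remaining block that is not good, this event and a conflict occur together with probability at least $3/8$. Put $H_0=c\theta\rho^d/\pi'$. The part of that probability with $H\le H_0$ is at most $4\pi'\cdot CH_0/(\theta\rho^d)\le1/8$. Hence

$$
\Pr(H>H_0\,|\,Q)\ge1/4 .
$$

The set of such $Q$ has measure at most $CH_0^{-\gamma}\int E[H^\gamma|Q]\,d\tilde Q$. For fixed $s$, the change of variables $\tilde Q\mapsto(s\tilde Q,L)$ preserves volume, and the law of $\Pi'$ depends only on $s\tilde Q$. Integrating over $L$ first and using Lemma 3 gives the bound

$$
H_0^{-\gamma}\rho^{(\gamma-b)d}\pi^{-o(1)}=\pi^{\gamma-o(1)}\rho^{-bd}.
$$

*Conclusion.* Steps 2–4 give

$$
\tfrac12\mu(S)\le C\rho_N^{bd}+\sum_{\ell=1}^N\Big(\frac{\rho_{\ell-1}}{\rho_\ell}\Big)^{bd}\pi^{\gamma-o(1)}\le\pi^{\gamma-2bd/N-o(1)},
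$$

where we used $2bd\ge\gamma$. For small $\pi$ this contradicts our assumption. ∎

We finish with the container argument of Kleitman and Winston [18]. Fix a small $\epsilon>0$, and put $\pi=a^{-1+\epsilon}$ and $M=\pi^{\gamma-\epsilon}$. Suppose no two of the $a$ sampled blocks conflict. Start with $S$ equal to the set of all blocks, and repeat the following while $\mu(S)>2M$.

1. Let $S_0$ consist of the members of $S$ that conflict with a subset of $S$ of measure below $\pi\mu(S)/2$. Then $\mu(S_0)\le\mu(S)/2$, since otherwise $S_0$ would contradict Lemma 4.
2. If some unmarked sample lies in $S\setminus S_0$, mark the first one and delete from $S$ everything that conflicts with it. Otherwise replace $S$ by $S_0$.

Unmarked samples always stay in $S$. Each round multiplies $\mu(S)$ by at most $1-\pi/2$, so the number of rounds is at most some $R=O(a^{1-\epsilon}\log a)$.

There are at most $(a+2)^R$ records of which index, if any, is marked in each round. For a fixed record, the final set $S$ depends only on the marked samples. Hence

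$$
V_{\rm bcd}\le(a+2)^R(2M)^{a-R}=a^{-((1-\epsilon)(\gamma-\epsilon)-o(1))a}.
$$

Letting $\epsilon\to0$ completes the proof. ∎

### C. Proof of (4b)

By (4a), we may assume that $\eta=\sqrt{(\log k)/m}$ is below any prescribed absolute constant. Put $\delta=A\eta$. The constant $A\ge1$ is fixed at the end, and $\eta$ is then taken small enough that $\delta$ is small. The constants $c,C$ below do not depend on $A$.

*Step 1: Change of measure.* Let $u_-=\eta^2$, and let $u_+>1$ solve $u_+e^{-u_+}=u_-e^{-u_-}$. Let $\nu_2$ be the standard exponential law conditioned on $[u_-,u_+]$. It has mean 1, the removed mass is at most $2\eta^2$, and $u_+\le C\log(1/\eta)$.

Fix a smooth probability density $\psi$ supported in $(1,2)$. Obtain $\nu_1$ by subtracting $\delta\psi''$ from the density of $\nu_2$. Both laws have mean 1, density at most $2e^{-u}$, and $\chi^2$-divergence at most $C\delta^2$ from the exponential law.

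Generate $P$ from independent $\nu_1$ entries and $Q$ from independent $\nu_2$ entries, normalizing the rows. The relative entropy of this law with respect to the uniform one is at most $Ckm\delta^2=CA^2k\log k$. Suppose the resulting channel is cognitive-more-capable with probability at least $1/2$. Then data processing gives

$$
\tfrac12\log(1/V_{\rm mc})\le CA^2k\log k+\log2,
$$

which is (4b). The remaining steps prove this supposition.

*Step 2: Expectations.* Let $x^*$ maximize $p_x$, and put $t=1-p_{x^*}$. We may assume $t>0$. The elementary bound

$$
J_p(u)\le\sum_{x\ne x^*}p_x\Big(u_x\log\frac{u_x}{u_{x^*}}-u_x+u_{x^*}\Big) \tag{9}
$$

shows that $EJ_p\le Ct$ under either law.

Change the coordinates of $u$ from $\nu_2$ to $\nu_1$ one at a time. Integrating by parts, the change at $x$ lowers $EJ_p$ by $\delta\,E\int\psi(u_x)\,\partial_x^2J_p\,du_x$. Here

$$
\partial_x^2J_p=\frac{p_x\,r}{u_x(p_xu_x+r)}\ge0,\qquad r=\sum_{x'\ne x}p_{x'}u_{x'} .
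$$

For $x\ne x^*$ we have $Er\ge\frac12$ and $Er^2\le4$, so $\Pr(r\ge\frac14)\ge c$. The decrease at such an $x$ is thus at least $c\delta p_x$. Summing,

$$
E_{\nu_2}J_p-E_{\nu_1}J_p\ge c\delta t. \tag{10}
$$

*Step 3: Uniform deviations.* We show that, under either law,

$$
E\sup_p\frac{|\hat J_p-EJ_p|}{t}\le C\eta,\qquad E\max_x|\bar g_x-1|\le C\eta. \tag{11}
$$

Write $p=(1-t)e_x+tq$, where $e_x$ is the point mass at $x=x^*$. For one column $g$, put $u=g_x$ and $z=q\cdot g$. Then

$$
\frac{J_p(g)}t=q\cdot\phi(g)-\phi(u)-F,\qquad F=\frac{\phi(u+t(z-u))-\phi(u)}t .
$$

With $\ell(t)=\log(u+t(z-u))$ we have

$$
F=(z-u)\int_0^1(1+\ell(rt))\,dr,\qquad \partial_zF=1+\ell(t),\qquad t\,\partial_tF=(z-u)\int_0^1(\ell(t)-\ell(rt))\,dr .
$$

The function $\ell$ is monotone, and $|\ell|\le|\log u|+|\log z|$ on $[0,1]$. For $t\le\frac12$ we also have $-2t\le\ell(t)-\ell(0)\le8(tz/u)^{1/8}$. Put $\theta=t^{1/8}$ and $\beta(u)=u^2+u^{-1/8}$. These estimates give

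$$
|F|+|\partial_zF|+|\partial_\theta F|\le C\beta(u)\beta(z).
$$

Let $w=q\cdot\beta(g)$. Since $\beta$ is convex, $w\ge\beta(z)\ge1$. On the convex set $\{w\ge\beta(z),\ 0<\theta\le1\}$, the function $G_u(z,w,\theta)=F/w$ is bounded by $C\beta(u)$ and is $C\beta(u)$-Lipschitz. Also,

$$
F=\sum_{x'}q_{x'}\,\beta(g_{x'})\,G_u(z,w,\theta).
$$

Symmetrize with independent standard Gaussians $\xi_y$ (see [19] for this and the Gaussian inequalities below). By the last identity, the expected supremum of $|\sum_y(F_y-EF_y)|$ is at most

$$
C\,E\max_{x,x',\pm}\ \sup_{q,\theta}\ \pm\sum_y\xi_y\,\beta(g_{x'y})\,G_{g_{xy}}(z_y,w_y,\theta). \tag{12}
$$

Condition on the matrix $g$, and put $\Gamma=\max_x\sum_y\beta(g_{xy})^6$. For fixed $x,x'$ and sign, the increments of the process in (12) are dominated in $L^2$ by those of

$$
C\sum_y\beta(g_{xy})\beta(g_{x'y})\big(\xi_yz_y+\xi'_yw_y+\xi''_y\theta\big),
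$$

where $\xi',\xi''$ are further independent standard Gaussians. This is the vector contraction argument of [20]. The second process is linear in $(q,\theta)$. Its supremum is therefore a maximum of $2k$ Gaussians, each of variance at most $C\Gamma$ by Hölder's inequality. By the Sudakov–Fernique inequality, each inner supremum in (12) has conditional mean at most $C\sqrt{\Gamma\log k}$.

Every Gaussian variable in (12) has conditional variance at most $C\Gamma$. By Gaussian concentration, the maximum over the $2k^2$ choices of $x,x'$ and sign adds at most $C\sqrt{\Gamma\log k}$. The terms $q\cdot\phi(g)-\phi(u)$ and the row sums of $g$ obey the same bound, since after symmetrization they reduce to maxima of $2k$ Gaussians.

Finally, on the support of either law $\beta^6\le C\eta^{-2}$, and $E\beta^6\le C$. The Chernoff bound gives $E\Gamma\le C(m+\eta^{-2}\log k)\le Cm$. Dividing the bounds by $m$ proves (11).

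*Step 4: Conclusion.* By Markov's inequality, with probability at least $1/2$ both random quantities in (11) are at most $C\eta$ for both matrices. On this event, (9) gives $J_p(\bar g)\le C\eta^2t$. Then (2) gives $|I(p,W)-EJ_p|\le C\eta t$ for $W=P$ and for $W=Q$, each with its own law, and for all $p$. By (10),

$$
I(p,Q)-I(p,P)\ge(cA-C)\,\eta t\ge0\quad\text{for all }p,
$$

once $A$ is a large enough absolute constant. ∎
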